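# Transfer of strong laws for weighted sums from independent to ψ-mixing random variables, with applications in regression models

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether an array of deterministic weights can satisfy the strong law for independent random variables and violate it for ψ-mixing random variables with the same marginal distributions. The answer is no, without any assumption on the weights, the moments or the mixing rate. This follows from a tail inequality, valid in every separable Banach space, that bounds a ψ-mixing sum by the sum of independent copies of its terms. If ψ(1) is below an absolute constant, the inequality can be reversed, and the two sequences satisfy exactly the same strong laws. The transfer fails for φ-mixing sequences, whatever positive bounds are imposed on the mixing coefficients. As an application, we remove a design restriction from a consistency theorem of Hu, Chen and Sung for errors-in-variables regression.

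**Keywords** Strong law of large numbers · Weighted sum · ψ-Mixing · Comparison inequality · Errors-in-variables regression model

**Mathematics Subject Classification** 60F15 · 60E15 · 62J05

## 1 Introduction

Given random variables $\{X_n,n\ge1\}$, weights $\{a_{nk},n\ge1,1\le k\le n\}$ and constants $\{b_n,n\ge 1\}$, a strong law for weighted sums is a statement of the form

$$\sum_{k=1}^n a_{nk}X_k-b_n\to0\quad\text{a.s.}\tag{1.1}$$

Normalizing factors are absorbed in the weights.

Much is known for independent and identically distributed variables with mean zero. Take $b_n=0$ and $a_{nk}=c_{nk}/n$. Choi and Sung (1987) proved (1.1) for bounded $c_{nk}$. Cuzick (1995) proved it when $\sup_n n^{-1}\sum_k|c_{nk}|^\alpha<\infty$ and $E|X_1|^{\alpha/(\alpha-1)}<\infty$ for some $\alpha>1$. Baxter et al. (2004) showed that a first moment suffices for such weights if $c_{nk}$ does not depend on $n$. Bai and Cheng (2000) treated other normalizations, and Lai et al. (1979) treated the weights of least-squares estimators.

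We use the following dependence conditions.

**Definition 1.1** Let $\mathcal F_i^j=\sigma(X_k:i\le k\le j)$, and put

$$\psi(n)=\sup\left|\frac{P(AB)}{P(A)P(B)}-1\right|,\qquad \varphi(n)=\sup|P(B\mid A)-P(B)|.$$

The suprema are over $j\ge1$ and events $A\in\mathcal F_1^j$, $B\in\mathcal F_{j+n}^\infty$ of positive probability. The sequence is *ψ-mixing* if $\psi(n)\to0$, and *φ-mixing* if $\varphi(n)\to0$. An *independent version* of the sequence is a sequence $\{X_n^*,n\ge1\}$ of independent variables such that each $X_n^*$ has the law of $X_n$.

Blum et al. (1963) extended Kolmogorov's strong law to ψ-mixing sequences without a rate. Many later results need one. Yang (1995) and Wang et al. (2010) assume $\sum\psi(n)<\infty$, and Huang et al. (2014) extend the theorem of Bai and Cheng under $\sum\varphi^{1/2}(n)<\infty$. The moment inequality of Shao (1988) needs no rate, but it then loses a slowly varying factor. Hu, Chen and Sung (2017) showed that the theorems of Cuzick and of Baxter et al. both hold for ψ-mixing sequences, with no rate and with unchanged hypotheses on the weights and moments.

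These two extensions have separate proofs, and both keep the rows $(a_{nk})_k$ bounded in $\ell^1$. That neither extension costs anything suggests a question. Is there any strong law (1.1) that holds for the independent version but fails for the ψ-mixing sequence? Our first theorem shows that there is none. Below, $\psi_0\in(0,1)$ is an absolute constant.

**Theorem 1.1** *Let $\{X_n,n\ge1\}$ be a ψ-mixing sequence of real random variables, and let $a_{nk}$ and $b_n$ be arbitrary real numbers. If*

$$\sum_{k=1}^n a_{nk}X_k^*-b_n\to0\quad\text{a.s.},\tag{1.2}$$

*then (1.1) holds. Moreover, if $\psi(m)\le\psi_0$, then (1.2) holds if and only if one can write $b_n=b_{n1}+\dots+b_{nm}$ so that*

$$\sum_{k\le n,\ k\equiv r\ (\mathrm{mod}\ m)}a_{nk}X_k-b_{nr}\to0\quad\text{a.s.},\qquad r=1,\dots,m.\tag{1.3}$$

*In particular, (1.1) and (1.2) are equivalent when $\psi(1)\le\psi_0$.*

Thus all the results for independent variables quoted above hold under ψ-mixing, and the two main theorems of Hu et al. (2017) are special cases. Theorem 1.1 comes from a comparison inequality that needs no moments, centering or stationarity.

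**Theorem 1.2** *There is an absolute constant $C$ with the following property. Let $\{X_n,n\ge1\}$ be random variables or random vectors with $\psi(m)\le\psi_0$. Let $f_1,\dots,f_n$ be measurable maps into a real separable Banach space $\mathbb B$, and put $S=\sum_{k=1}^nf_k(X_k)$ and $S^*=\sum_{k=1}^nf_k(X_k^*)$. Then*

$$P\{\|S\|>Cmu\}\le C\,P\{\|S^*\|>u\},\qquad u>0.\tag{1.4}$$

*If $\psi(1)\le\psi_0$, then also*

$$P\{\|S^*\|>Cu\}\le C\,P\{\|S\|>u\},\qquad u>0.\tag{1.5}$$

The third theorem shows that no rate of φ-mixing can replace ψ-mixing.

**Theorem 1.3** *For any positive numbers $r_1,r_2,\dots$, there are a Markov chain $\{X_n,n\ge1\}$ with standard normal marginals and $\varphi(n)\le r_n$ for all $n$, and nonnegative weights $a_{nk}$, such that*

$$\sum_{k=1}^na_{nk}X_k^*\to0\quad\text{a.s.},\qquad \limsup_{n\to\infty}\sum_{k=1}^na_{nk}X_k\ge1\quad\text{a.s.}$$

Inequalities of the form (1.4) are familiar for two sums of independent terms (Montgomery-Smith and Pruss 2001) and for conditionally symmetric tangent sequences (Kwapień and Woyczyński 1992). The difficulty under ψ-mixing lies in the conditional means. The martingale argument of Blum et al. (1963) controls their contribution by $\psi(m)\sum_k|a_{nk}|E|X_k|$, which may be unbounded.

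We instead reduce the problem to dependent signs and compare these with independent signs. This step uses the theorems of Talagrand (1987) and Bednorz and Latała (2014), and a tensorization idea of Liu (2025) and van Handel (2025). The reduction to residue classes is that of Blum et al.

Section 2 contains the lemmas and proofs, and Section 3 the applications to regression. The letters $C$ and $c$ stand for positive absolute constants whose values may change. We write $\mathrm{sd}$ for standard deviation and $|\cdot|$ for the Euclidean norm.

## 2 Lemmas and Proofs

Call a random vector $\xi=(\xi_1,\dots,\xi_n)$ with values in a finite product $E_1\times\dots\times E_n$ *η-flat* if its mass function $p$ is strictly positive and

$$p(x_{\le j},y_{>j})\,p(y_{\le j},x_{>j})\le e^\eta p(x)p(y)\quad\text{for all }x,y,j.\tag{2.1}$$

Exchanging tails is an involution, so the reverse inequality holds with $e^{-\eta}$. Summing over $y$ gives

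$$e^{-\eta}\le\frac{p(x)}{p(x_{\le j})p(x_{>j})}\le e^\eta.\tag{2.2}$$

Hence, for functions $f$ of $\xi_{\le j}$ and $h$ of $\xi_{>j}$,

$$E|fh|\le e^\eta E|f|\,E|h|,\qquad|\mathrm{Cov}(f,h)|\le(e^\eta-1)\,\mathrm{sd}(f)\,\mathrm{sd}(h).\tag{2.3}$$

Three properties are immediate from (2.1).

- (a) Multiplying $p$ by a positive function $\prod_kg_k(x_k)$ and normalizing preserves η-flatness.
- (b) A concatenation of independent η-flat vectors is η-flat.
- (c) If $\xi'$ is an independent copy of $\xi$, the pairs $\zeta_k=(\xi_k,\xi_k')$ form a 2η-flat vector.

"Small η" will mean that η is below a suitable absolute constant, which is at most $1/20$.

The first lemma says that the correlations at different scales are summable, although the mixing coefficients need not be. Its proof uses products of weights over scales, in the manner of multiplicative cascades (Kahane and Peyrière 1976).

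**Lemma 2.1** *Let $\xi$ be η-flat with $\eta\le1/20$, and let $0\le z_1\le\dots\le z_n\le1$. For $s\in\mathbb R$ and $0<g<\ell$, let $\rho(s,\ell,g)$ be the maximal correlation between*

$$\{\xi_k:z_k\in(s-\ell,s-g)\}\quad\text{and}\quad\{\xi_k:z_k\in(s+g,s+\ell)\},$$

*taken as $0$ if either family is empty. For $R\ge2$ put*

$$\Sigma(R)=\int_0^\infty\!\!\int_{\mathbb R}\rho(s,Rg,g)\,ds\,\frac{dg}g.$$

*Then $\Sigma(2)\le C\eta$.*

*Proof* Take the pairs $\zeta_k$ of (c), and write $\mathcal G_I=\sigma(\zeta_k:z_k\in I)$. By the theorem of Csáki and Fischer (1963), the maximal correlation for a product of independent pairs is the largest of the individual maximal correlations. So replacing $\xi_k$ by $\zeta_k$ does not change $\rho(s,\ell,g)$.

Let $\Theta_t$ exchange $\xi_k$ and $\xi'_k$ for all $k$ with $z_k>t$. Put $\gamma=2^{-9}$ and $\lambda=\gamma/8$. Call $(W,W')$ *admissible* on an open interval $I$ if

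$$W=\sum_i\pi_i,\qquad W'=\sum_i\pi_i\circ\Theta_{t_i},\qquad EW+EW'=2,\qquad \mathrm{sd}(W),\mathrm{sd}(W')\le\gamma,$$

where the sums are finite, $t_i\in I$, and the $\pi_i\ge0$ are $\mathcal G_I$-measurable. By (2.1), $e^{-\eta}\le EW/EW'\le e^\eta$, and so $|EW-1|\le\eta/2$.

Let $D(s,\ell)$ be the supremum of $EW-1$ over the admissible pairs on $(s-\ell,s+\ell)$. The pair $(1,1)$ is admissible, so $0\le D\le\eta/2$. The value of $D$ depends only on which $z_k$ lie in the interval, and it is $0$ if there are none.

We claim that, with $\rho=\rho(s,\ell,g)$ and $\rho_\pm=\rho(s\pm3g/4,\,2\ell,\,g/4)$,

$$D(s,\ell)\ge\frac{D(s-g/4,g/4)+D(s+g/4,g/4)}2+\lambda\Big[\frac\rho8-2\gamma(\rho_-+\rho_+)\Big].\tag{2.4}$$

Take admissible pairs on $(s-g/2,s)$ and $(s,s+g/2)$, and let $(W,W')$ be their average. It is admissible on $J=(s-g/2,s+g/2)$. Write $EW=1+d$ and $EW'=1-d$. Since $e^{2\eta}-1\le1/8$, (2.3) gives $\mathrm{sd}(W),\mathrm{sd}(W')\le3\gamma/4$.

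Put $A=(s-\ell,s-g)$ and $B=(s+g,s+\ell)$. Choose centered functions $u(\xi)$ and $v(\xi)$ of the coordinates placed in $A$ and in $B$, with $L^2$ norms at most $1$ and $Euv=\rho$. Set

$$U=\frac{u(\xi)-u(\xi')}{\sqrt2},\qquad V=\frac{v(\xi)-v(\xi')}{\sqrt2},\qquad H=(UV)^+,\qquad H'=(UV)^-.$$

Then $EH-EH'=\rho$. For $t\in J$, the map $\Theta_t$ fixes $U$ and changes the sign of $V$, so $H\circ\Theta_t=H'$. Multiplying each $\pi_i$ by $1+\lambda H$ therefore produces the pair

$$\widehat W=W(1+\lambda H),\qquad \widehat W'=W'(1+\lambda H').$$

Two applications of (2.3) give $\|WUV\|_2\le2$ and $\|W'UV\|_2\le2$. Hence both standard deviations of the new pair are at most $3\gamma/4+2\lambda=\gamma$, and $Z=(E\widehat W+E\widehat W')/2$ lies in $[1,2]$. So $(\widehat W/Z,\widehat W'/Z)$ is admissible on $(s-\ell,s+\ell)$. With $\hat d=E\widehat W/Z-1$, we have

$$
\begin{aligned}
2Z(\hat d-d)&=(1-d)E\widehat W-(1+d)E\widehat W'\\
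&=\lambda\big[(1-d^2)\rho+(1-d)\mathrm{Cov}(W,H)-(1+d)\mathrm{Cov}(W',H')\big].
\end{aligned}\tag{2.5}
$$

Let $f$ be $\mathcal G_A$-measurable and $h$ be $\mathcal G_B$-measurable, with $L^2$ norms at most $1$. Put $W_0=W-EW$. Then

$$\mathrm{Cov}(W,fh)=\mathrm{Cov}(f,W_0h)+Ef\cdot\mathrm{Cov}(W_0,h).$$

The two intervals defining $\rho_-$ contain $A$ and $J\cup B$, and those defining $\rho_+$ contain $J$ and $B$. Also $\|W_0h\|_2\le e^\eta\cdot3\gamma/4\le\gamma$. Thus $|\mathrm{Cov}(W,fh)|\le\gamma(\rho_-+\rho_+)$, and the same holds for $W'$.

Since $H=U^+V^++U^-V^-$ and $H'=U^+V^-+U^-V^+$, the last expression in (2.5) is at least $\lambda[\rho/2-4\gamma(\rho_-+\rho_+)]$. Dividing by $2Z\in[2,4]$ and optimizing over the two original pairs proves (2.4).

The integrand of $\Sigma(R)$ vanishes unless $0<s<1$, $g<1/2$ and $2Rg>\Delta$, where $\Delta$ is the least positive distance between the $z_k$. (If there is no positive distance, $\Sigma(R)=0$.) Hence

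$$\Sigma(R)\le\log(R/\Delta).\tag{2.6}$$

Also, $\bar D(\ell)=\int D(s,\ell)\,ds$ satisfies $0\le\bar D(\ell)\le\eta(1+2\ell)/2$. Put $\ell=Rg$ in (2.4), integrate with respect to $ds\,dg/g$ over $\mathbb R\times(a,1)$, and let $a\downarrow0$. The terms in $\bar D$ telescope, and we obtain

$$\lambda\Big[\frac{\Sigma(R)}8-4\gamma\Sigma(8R)\Big]\le\int_{1/4}^R\bar D(\ell)\frac{d\ell}\ell\le2\eta R.$$

That is, $\Sigma(R)\le16\eta R/\lambda+\Sigma(8R)/16$. Iterate from $R=2$. The remainder $16^{-i}\Sigma(2\cdot8^i)$ tends to $0$ by (2.6), so $\Sigma(2)\le64\eta/\lambda$. □

**Lemma 2.2** *Let $\xi$ be η-flat with η small, and let $Y_k$ be a real function of $\xi_k$. Then*

$$\Big|\mathrm{Var}\sum_kY_k-\sum_k\mathrm{Var}\,Y_k\Big|\le C\eta\sum_k\mathrm{Var}\,Y_k.$$

*In particular, $\mathrm{Var}\sum_kY_k\le2\sum_k\mathrm{Var}\,Y_k$.*

*Proof* Let $K\le n$ be the least constant such that $\mathrm{Var}\sum Y_k\le K\sum\mathrm{Var}\,Y_k$ for all choices of the functions. Put $v_k=\mathrm{Var}\,Y_k$, and assume $\sum v_k=1$. Take $z_k=v_1+\dots+v_{k-1}+v_k/2$.

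Let $S_-(s,g)$ and $S_+(s,g)$ be the sums of the $Y_k$ with $z_k\in(s-2g,s-g)$ and $z_k\in(s+g,s+2g)$, respectively. For $w=z_l-z_k>0$, the set of $s$ for which $Y_k$ occurs in $S_-$ and $Y_l$ in $S_+$ has length $(g-|w-3g|)^+$. The integral of this length against $dg/g^2$ is a constant $c_0>0$ that does not depend on $w$. Pairs $k<l$ with $z_k=z_l$ have zero covariance. Therefore

$$c_0\sum_{k<l}\mathrm{Cov}(Y_k,Y_l)=\int_0^\infty\!\!\int_{\mathbb R}\mathrm{Cov}(S_-,S_+)\,ds\,\frac{dg}{g^2}.$$

Suppose that both sums are nonempty. Let $i$ be the first index in $S_-$ and $j$ the last in $S_+$. Then $v_i+\dots+v_j\le2(z_j-z_i)\le8g$, so

$$|\mathrm{Cov}(S_-,S_+)|\le4Kg\,\rho(s,2g,g).$$

Lemma 2.1 now gives $|\mathrm{Var}\sum Y_k-1|\le C\eta K$. Hence $K\le1+C\eta K$, and $K\le2$ for small η. □

In the rest of this section, $\varepsilon=(\varepsilon_k)$ denotes independent symmetric signs, independent of all other variables. For a finite nonempty set $T\subset\mathbb R^n$, put $N_T(y)=\max_{t\in T}\langle t,y\rangle$. The next lemma is a known consequence of two deep theorems.

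**Lemma 2.3** *Let $Z$ be a random vector in $\mathbb R^n$ with $\max_k|Z_k|\le a$ and $Ee^{\langle t,Z\rangle}\le e^{a^2|t|^2}$ for all $t$. Then $EN_T(Z)\le Ca\,EN_T(\varepsilon)$ for every $T$.*

*Proof* Let $G$ be a standard normal vector. By Theorem 1.1 of Bednorz and Latała (2014), $T\subset T_1+T_2$ with

$$\sup_{t\in T_1}\sum_k|t_k|\le C\,EN_T(\varepsilon),\qquad EN_{T_2}(G)\le C\,EN_T(\varepsilon).$$

We may take $T_1$ and $T_2$ finite. The bound on the coordinates of $Z$ controls $N_{T_1}(Z)$. The subgaussian comparison theorem of Talagrand (1987) gives $EN_{T_2}(Z)\le Ca\,EN_{T_2}(G)$. □

For $\mathbb B$-valued variables, write $V\prec V'$ if $P\{\|V\|>Cu\}\le CP\{\|V'\|>u\}$ for all $u>0$. Write $V\asymp V'$ if both $V\prec V'$ and $V'\prec V$.

**Lemma 2.4** *Let $\sigma$ and $\tau$ be η-flat vectors in $\{-1,1\}^n$, with η small, and suppose that $\sigma\overset d=-\sigma$ and $\tau\overset d=-\tau$. Then $\sum\sigma_kv_k\asymp\sum\tau_kv_k$ for all $v_1,\dots,v_n\in\mathbb B$.*

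*Proof* We first show that

$$c\,EN_T(\varepsilon)\le EN_T(\sigma)\le C\,EN_T(\varepsilon).\tag{2.7}$$

Put $\Lambda(h)=\log Ee^{\langle h,\sigma\rangle}$ and $M=\nabla\Lambda$. Then $M(h)$ and $\nabla^2\Lambda(h)$ are the mean and covariance of $\sigma$ under the law tilted by $e^{\langle h,\sigma\rangle}$. (For this use of tilts on the cube, see Eldan and Shamir 2022.) The tilted law is η-flat by (a), so Lemma 2.2 gives

$$\big\|\nabla^2\Lambda(h)-\mathrm{diag}\big(1-M_k(h)^2\big)\big\|_{\mathrm{op}}\le C\eta.\tag{2.8}$$

As $\Lambda(0)=0$ and $M(0)=0$, it follows that $\Lambda(h)\le|h|^2$. Lemma 2.3 gives the upper bound in (2.7).

For the lower bound, apply (2.2) on each side of the coordinate $k$. The mass $p(x)$ is within a factor $e^{2\eta}$ of $p(x_{<k})\cdot\frac12\cdot p(x_{>k})$. The tilted odds of $\sigma_k=1$ therefore lie between $e^{2h_k-4\eta}$ and $e^{2h_k+4\eta}$. Thus

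$$F(h)=M(h)-(\tanh h_k)_k$$

has all coordinates bounded by $2\eta$. By (2.8), $F$ is also $C\eta$-Lipschitz.

Let $G,G'$ be independent standard normal vectors, independent of $\sigma$. Put

$$V=\big(\tanh(\sigma_k+G_k)-\tanh(\sigma_k+G_k')\big)_k,\qquad Z=F(\sigma+G')-F(\sigma+G),$$

so that $V=M(\sigma+G)-M(\sigma+G')+Z$. We estimate the terms in this identity.

- Given $\sigma$, the coordinates of $V$ are independent and symmetric, and their mean modulus is an absolute constant. Jensen's inequality gives $EN_T(V)\ge c\,EN_T(\varepsilon)$.
- By Bayes' formula, $M(\sigma+G)=E(\sigma\mid\sigma+G)$. Hence $EN_T(\pm M(\sigma+G))\le EN_T(\sigma)$, and likewise for $G'$.
- Given $\sigma$, the variable $\langle t,Z\rangle$ is a centered $C\eta|t|$-Lipschitz function of $(G,G')$. By Gaussian concentration, $Ee^{\langle t,Z\rangle}\le e^{(C\eta)^2|t|^2}$. Since $|Z_k|\le4\eta$, Lemma 2.3 gives $EN_T(Z)\le C\eta\,EN_T(\varepsilon)$.

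Subadditivity of $N_T$ now gives $(c-C\eta)EN_T(\varepsilon)\le2EN_T(\sigma)$, which proves (2.7) for small η.

By (2.7), $EN_T(\sigma)\le L\,EN_T(\tau)$ with an absolute constant $L$, in every dimension. Following Liu (2025) and van Handel (2025), we tensorize this to obtain

$$E\Phi(\sigma)\le E\Phi(L\tau)\quad\text{for every convex }\Phi:\mathbb R^n\to\mathbb R.\tag{2.9}$$

Only finitely many values of $\Phi$ matter, so we may assume that $\Phi(y)=\max_i(\langle t_i,y\rangle+c_i)$ is a finite maximum. Let $i(y)$ be a maximizing index, and put $\bar c=Ec_{i(\sigma)}$. For $a>0$ let

$$T=\Big\{(t_{i_1},\dots,t_{i_j}):\ \sum_{l=1}^jc_{i_l}\ge j(\bar c-a)\Big\}\subset\mathbb R^{nj}.$$

Take $j$ independent copies $\sigma^l$ and $\tau^l$ of the two vectors. By the law of large numbers, $(t_{i(\sigma^l)})_l\in T$ with probability tending to one. Hence

$$\liminf_{j\to\infty}j^{-1}EN_T(\sigma^1,\dots,\sigma^j)\ge E\Phi(\sigma)-\bar c.$$

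On the other hand, $L\,N_T(\tau^1,\dots,\tau^j)\le\sum_l\Phi(L\tau^l)-j(\bar c-a)$. The concatenated vectors are symmetric and η-flat by (b), so the comparison of expectations applies to them. Letting $j\to\infty$ and then $a\to0$ proves (2.9).

It remains to pass to tails, for which we adapt the arguments of Lévy and Hoffmann-Jørgensen. Put $R_j=\sum_{k\le j}\tau_kv_k$ and $Q(w)=P\{\|R_n\|>w\}$. If $y\in\mathbb B$ and $\|y\|>w$, symmetry gives $P\{\|y+R_n-R_j\|>w\}\ge1/2$. By (2.2), this probability remains at least $1/3$ after conditioning on $\tau_{\le j}$. Splitting at the first passage above $w$ gives

$$P\{\max_j\|R_j\|>w\}\le3Q(w).\tag{2.10}$$

Fix $u>0$. We may assume that $q=Q(u)\le1/100$. By (2.10), some choice of signs has $\max_j\|R_j\|\le u$, so $\max_k\|v_k\|\le2u$.

Let $w\ge u$. If $\|R_n\|>5w$ and $j$ is the first passage above $w$, then $\|R_n-R_j\|>2w$. For each fixed $j$, the latter event has probability at most $3Q(w)$ by (2.10). Using (2.3) and (2.10) again,

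$$Q(5w)\le9e^\eta Q(w)^2\le10Q(w)^2.$$

Thus $Q(5^iu)\le10^{-i}q$ for $i\ge0$, and $E(\|R_n\|-u)^+\le8uq$. Apply (2.9) to $\Phi(y)=(\|\sum y_kv_k\|/L-u)^+$ to get

$$P\Big\{\Big\|\sum\sigma_kv_k\Big\|>2Lu\Big\}\le8q.$$

Exchanging $\sigma$ and $\tau$ finishes the proof. □

For a random variable $V$, let $\tilde V$ be the difference of two independent copies of $V$.

**Lemma 2.5** *Let $\xi$ be η-flat with η small and with coordinates in $\mathbb B$. Put $S=\sum\xi_k$ and $S^*=\sum\xi_k^*$. Then $\tilde S\asymp\tilde S^*$.*

*Proof* Take the pairs $\zeta_k=(\xi_k,\xi'_k)$, and write $g(\zeta_k)=\xi_k-\xi_k'$. Let $\sigma$ be a vector of independent symmetric signs, independent of $\zeta$. Define $y_k^+$ and $y_k^-$ by $y_k^{\sigma_k}=\xi_k$ and $y_k^{-\sigma_k}=\xi_k'$.

Given all the $y_k^\pm$, the mass function of $\sigma$ is proportional to $p(y^\sigma)p(y^{-\sigma})$, where $y^\sigma=(y_k^{\sigma_k})_k$. This conditional law is symmetric and 2η-flat. Apply Lemma 2.4 conditionally, with $v_k=y_k^+-y_k^-$ and $\tau=\varepsilon$. It gives

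$$\tilde S\overset d=\sum\sigma_kv_k\asymp\sum\varepsilon_kv_k\overset d=\sum\varepsilon_kg(\zeta_k).$$

Since $\tilde S^*\overset d=\sum\varepsilon_kg(\zeta_k^*)$, it remains to compare the randomized sums for $\zeta$ and $\zeta^*$.

Let $(\alpha,\hat\alpha)$ stand for $(\zeta,\zeta^*)$ in either order. Let $\nu_k$ and $\hat\nu_k$ be the conditional laws of $\alpha_k$ and $\hat\alpha_k$ given their respective pasts. By (2.2), $\hat\nu_k\ge\nu_k/2$ for all values of these pasts.

Start with $\alpha$ and independent fair coins $\beta_k\in\{0,1\}$, independent of $\alpha$. Construct $\hat\alpha$ successively. If $\beta_k=1$, set $\hat\alpha_k=\alpha_k$. Otherwise draw $\hat\alpha_k$ from $2\hat\nu_k-\nu_k$, using fresh randomness. Then $\hat\alpha$ has the required law. Since $\beta$ and $(1-\beta_k)_k$ have the same law,

$$
\begin{aligned}
P\Big\{\Big\|\sum\varepsilon_kg(\alpha_k)\Big\|>2u\Big\}
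&\le2P\Big\{\Big\|\sum\varepsilon_k\beta_kg(\alpha_k)\Big\|>u\Big\}\\
&=2P\Big\{\Big\|\sum\varepsilon_k\beta_kg(\hat\alpha_k)\Big\|>u\Big\}
\le4P\Big\{\Big\|\sum\varepsilon_kg(\hat\alpha_k)\Big\|>u\Big\}.
\end{aligned}
$$

The last step is Lévy's inequality, conditionally on $(\beta,\hat\alpha)$. □

We shall use a standard fact about independent symmetric variables $V_r$:

$$\sum_rP\{\|V_r\|>u\}\le4P\Big\{\Big\|\sum_rV_r\Big\|>u\Big\}\quad\text{if the last probability is at most }1/4.\tag{2.11}$$

It follows from Lévy's bound $P\{\max_r\|V_r\|>u\}\le2P\{\|\sum V_r\|>u\}$ and independence. The last lemma will allow us to remove the symmetrization.

**Lemma 2.6** *Suppose that each residue class modulo $m$ of $\xi_1,\dots,\xi_n$ is η-flat, with η small. Let $Y_k$ be a real function of $\xi_k$, and put $Y=\sum Y_k$ and $Y^*=\sum Y_k^*$. If $P\{|\tilde Y^*|>u\}\le1/200$, there is a number $b$ such that*

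$$P\{|Y-b|>8mu\}\le1/8,\qquad P\{|Y^*-b|>8mu\}\le1/8.$$

*Proof* Let $d_k$ be a median of $Y_k$. By (2.11) and the weak symmetrization inequality,

$$\sum_kP\{|Y_k-d_k|>u\}\le8/200.$$

Let $\bar Y_k$ be $Y_k$ clipped to $[d_k-u,d_k+u]$, and let $V$ be the symmetrization of $\sum\bar Y_k^*$. Then $P\{|V|>u\}\le17/200<1/8$.

Put $v=EV^2$. The independent terms of $V$ are bounded by $2u$, so $EV^4\le3v^2+4u^2v$. If $v>4u^2$, the Paley–Zygmund inequality gives $P\{|V|>u\}\ge9/64$, a contradiction. Hence $\sum\mathrm{Var}\,\bar Y_k=v/2\le2u^2$.

Lemma 2.2, applied to each residue class, gives $\mathrm{Var}\sum\bar Y_k\le4mu^2$. Take $b=\sum E\bar Y_k$ and apply Chebyshev's inequality to both clipped sums. □

*Proof of Theorem 1.2* Each $f_k(X_k)$ is a pointwise limit of simple functions of $X_k$. After doubling $C$, both inequalities pass to such limits. So we may assume that $\xi_k=f_k(X_k)$ takes finitely many values, each with positive probability.

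Since $\psi(m)\le\psi_0$, each residue class modulo $m$ is η-flat with

$$\eta=2\log\frac{1+\psi_0}{1-\psi_0}.$$

Choose $\psi_0$ so that the preceding lemmas apply. Let $S_r$ and $S_r^*$ be the sums over the $r$th class. By Lemma 2.5 and (2.11),

$$P\{\|\tilde S\|>Cmu\}\le\min\Big\{1,\ C\sum_rP\{\|\tilde S_r^*\|>u\}\Big\}\le C\,P\{\|\tilde S^*\|>u\}.\tag{2.12}$$

For (1.4), put $(V,V')=(S^*,S)$. For (1.5), take $m=1$ and put $(V,V')=(S,S^*)$. Let $q=P\{\|V\|>u\}$, so that $P\{\|\tilde V\|>2u\}\le2q$. By (2.12) in the first case and Lemma 2.5 in the second, there is an absolute constant $C_1\ge1$ such that

$$P\{\|\tilde S^*\|>C_1u\}\le C_1q,\qquad P\{\|\tilde S\|>C_1mu\}\le C_1q.$$

We may assume that $C_1q\le1/200$. By Fubini's theorem, some $z\in\mathbb B$ satisfies

$$P\{\|V'-z\|>C_1mu\}\le C_1q.\tag{2.13}$$

Choose a linear functional $\chi$ of norm at most one with $\chi(z)=\|z\|$. Apply Lemma 2.6 to $Y_k=\chi(\xi_k)$ at the level $C_1u$. It gives a number $b$ such that each of $\chi(V)$ and $\chi(V')$ is within $8C_1mu$ of $b$ with probability at least $7/8$.

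Since $P\{|\chi(V)|>u\}\le q$, we get $|b|\le9C_1mu$. By (2.13), we also get $\big|\|z\|-b\big|\le9C_1mu$. Thus $\|z\|\le18C_1mu$, and (2.13) yields $P\{\|V'\|>19C_1mu\}\le C_1q$. □

*Proof of Theorem 1.1* Choose $m$ with $\psi(m)\le\psi_0$. Denote the left sides of (1.1) and (1.2) by $T_n$ and $T_n^*$, and put $a_{nk}=0$ for $k>n$. Apply (1.4) in $\mathbb R^{M-N+1}$ with the maximum norm. Take $f_k(x)=(a_{nk}x)_{N\le n\le M}$, with the vector $(b_n)_{N\le n\le M}$ subtracted from $f_1$. Letting $M\to\infty$ gives

$$P\Big\{\sup_{n\ge N}|T_n|>Cmu\Big\}\le C\,P\Big\{\sup_{n\ge N}|T_n^*|>u\Big\}.$$

Letting $N\to\infty$ proves that (1.2) implies (1.1).

The subsequence in each residue class has first mixing coefficient at most $\psi_0$. The same argument, using both (1.4) and (1.5), shows that (1.3) is equivalent to its analogue for the $X_k^*$. Adding these $m$ analogues gives (1.2).

Conversely, assume (1.2), and let $T_{nr}^*$ be the weighted sum of the $X_k^*$ over the $r$th class. The classes are independent. By Fubini's theorem, we can fix the values in the other classes and obtain constants $b_{nr}$ with $T_{nr}^*-b_{nr}\to0$ a.s. Then $\sum_rb_{nr}-b_n\to0$. Changing $b_{n1}$ by this difference gives the required decomposition. □

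*Remark 2.1* Integrating (1.4) gives $E\|S\|^p\le C(Cm)^pE\|S^*\|^p$ for every $p>0$. Maxima of partial sums are covered by taking $\mathbb B^n$ with the maximum norm. Hence maximal moment inequalities, complete convergence, and almost sure convergence of series in $\mathbb B$ also pass from the independent version to the ψ-mixing sequence.

*Remark 2.2* The factor $m$ in (1.4) has the right order. Repeat each term of an independent Bernoulli($q$) sequence $m$ times, so that $\psi(m)=0$. The sum of the first $m$ terms satisfies $P\{S=m\}=q$, whereas $P\{S^*>1\}\le m^2q^2$.

Some restriction is also needed for (1.1) to imply (1.2). If $X_k=G_k-G_{k-1}$ with independent standard normal $G_k$, then $\psi(2)=0$. For $a_{nk}=n^{-1/2}$ and $b_n=0$, (1.1) holds and (1.2) fails.

*Proof of Theorem 1.3* Put $q_i=\min\{1/2,r_1,\dots,r_i\}$. Let $L_j$ be the largest $L\ge1$ with $q_1\cdots q_{L-1}\ge j^{-1/4}$. Then $L_j\to\infty$. Divide the positive integers into consecutive blocks $I_j$ of lengths $L_j$.

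Begin each block with a fresh standard normal variable. Within a block, the $(i+1)$st variable repeats the $i$th with probability $q_i$, and otherwise is a fresh standard normal variable. All choices are independent. The result is a Markov chain with standard normal marginals.

The probability that there is no fresh draw at times $k+1,\dots,k+n$ is at most $q_n$, and this event is independent of $\mathcal F_1^k$. Given that there is a fresh draw, $(X_l)_{l\ge k+n}$ is independent of $\mathcal F_1^k$ and has its unconditional law. Hence $\varphi(n)\le q_n\le r_n$.

For $n=\max I_j$ and $k\in I_j$, put $a_{nk}=1/(L_j\sqrt{\log(j+1)})$. Set all other weights to zero. For such $n$,

$$P\Big\{\Big|\sum_ka_{nk}X_k^*\Big|>u\Big\}\le2(j+1)^{-u^2L_j/2},$$

which is summable in $j$ for every $u>0$. On the other hand, the chain is constant on $I_j$ with probability at least $j^{-1/4}$, so

$$P\Big\{\sum_ka_{nk}X_k\ge1\Big\}\ge j^{-1/4}P\big\{X_1\ge\sqrt{\log(j+1)}\big\}\ge\frac{c\,j^{-3/4}}{\sqrt{\log(j+1)}}.$$

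These bounds are not summable, and the blocks are independent. The two Borel–Cantelli lemmas give the result. □

*Remark 2.3* The chain just constructed satisfies $P(AB)\ge(1-q_n)P(A)P(B)$ for $A\in\mathcal F_1^k$ and $B\in\mathcal F_{k+n}^\infty$. So the lower half of the ψ-mixing condition does not suffice either. The example does not use the weight classes of Hu et al. (2017), and does not address their question about φ-mixing for those classes.

## 3 Applications

The notation in this section is independent of that in Section 2. We begin with ordinary regression.

**Theorem 3.1** *Let $y_k=z_k^\top b+e_k$, with nonrandom $z_k\in\mathbb R^d$. Suppose that $\{e_k,k\ge1\}$ is ψ-mixing, $Ee_k=0$ and $\sup_kEe_k^2<\infty$. If $(\sum_{k\le n}z_kz_k^\top)^{-1}\to0$, then the least-squares estimator of $b$ is strongly consistent.*

*Proof* For independent errors this is the theorem of Lai et al. (1979). Each coordinate of the estimation error is a weighted sum of the $e_k$ with deterministic weights. Apply Theorem 1.1. □

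Now consider the simple linear errors-in-variables model

$$y_k=\theta+\beta x_k+\varepsilon_k,\qquad w_k=x_k+\delta_k,\qquad1\le k\le n,\tag{3.1}$$

in which the $x_k$ are nonrandom and only $(w_k,y_k)$ is observed. With bars denoting sample means, the least-squares estimators are

$$\hat\beta_n=\frac{\sum_{k\le n}(w_k-\bar w_n)(y_k-\bar y_n)}{\sum_{k\le n}(w_k-\bar w_n)^2},\qquad\hat\theta_n=\bar y_n-\hat\beta_n\bar w_n.$$

Put $s_n=\sum_{k\le n}(x_k-\bar x_n)^2$ and $s_n^*=\max\{n,s_n\}$.

Liu and Chen (2005) characterized weak consistency of $\hat\theta_n$ for independent errors. Hu et al. (2017, Theorem 3.2) treated strong consistency for ψ-mixing errors under the additional assumption

$$\sup_nn\bar x_n^2/s_n^*<\infty.\tag{3.2}$$

This assumption makes the relevant weights fit their strong law. It can now be dropped.

**Theorem 3.2** *In model (3.1), let $\{(\varepsilon_k,\delta_k),k\ge1\}$ be identically distributed and ψ-mixing, with zero means and finite positive variances. Put $\kappa=E(\varepsilon_1\delta_1)-\beta E\delta_1^2$. For every design $\{x_k\}$,*

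$$\hat\theta_n-\theta=-\frac{n\bar x_n}{s_n+nE\delta_1^2}\,\big(\kappa+o(1)\big)+o(1)\quad\text{a.s.}\tag{3.3}$$

*Consequently, $n\bar x_n/s_n^*\to0$ implies $\hat\theta_n\to\theta$ a.s. If $\kappa\ne0$, this condition is necessary even for weak consistency.*

*Proof* Let $e_k$ be either $\delta_k$ or $\varepsilon_k-\beta\delta_k$, and put $Q_n(e)=\sum_{k\le n}(x_k-\bar x_n)e_k$. By Theorem 1.1, Kolmogorov's strong law holds for the errors, their squares and their products. We first prove that

$$(1+|\bar x_n|)\,Q_n(e)/s_n^*\to0\quad\text{a.s.}\tag{3.4}$$

The sequence $s_n$ is nondecreasing. If it is bounded, then so is $\bar x_n$, since $(x_1-\bar x_n)^2\le s_n$. The Cauchy–Schwarz inequality gives $Q_n(e)=O(\sqrt n)$ a.s., and (3.4) follows.

Suppose instead that $s_n\to\infty$. For each fixed $K$ and $n\ge K$,

$$s_n\ge K\bar x_n^2/2-\sum_{k\le K}x_k^2.$$

Hence $\bar x_n^2/s_n\to0$. For $z_k=(1,x_k)^\top$, the diagonal entries of $(\sum_{k\le n} z_kz_k^\top)^{-1}$ are $1/n+\bar x_n^2/s_n$ and $1/s_n$, and both tend to zero. Theorem 3.1 gives

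$$Q_n(e)/s_n\to0,\qquad\bar e_n-\bar x_nQ_n(e)/s_n\to0\quad\text{a.s.}$$

As $\bar e_n\to0$ a.s. and $s_n\le s_n^*$, (3.4) holds in this case too.

It follows that

$$\sum_{k\le n}(w_k-\bar w_n)^2=s_n+2Q_n(\delta)+\sum_{k\le n}(\delta_k-\bar\delta_n)^2=(s_n+nE\delta_1^2)(1+o(1))\quad\text{a.s.}$$

Here $s_n+nE\delta_1^2$ lies between two positive multiples of $s_n^*$. With $e_k=\varepsilon_k-\beta\delta_k$,

$$\hat\beta_n-\beta=\frac{Q_n(e)+\sum_{k\le n}(\delta_k-\bar\delta_n)e_k}{\sum_{k\le n}(w_k-\bar w_n)^2}=\frac{Q_n(e)+n(\kappa+o(1))}{(s_n+nE\delta_1^2)(1+o(1))}\quad\text{a.s.}$$

In particular, $\hat\beta_n$ is a.s. bounded. Substitute this expression in

$$\hat\theta_n-\theta=\bar e_n-(\bar x_n+\bar\delta_n)(\hat\beta_n-\beta)$$

and use (3.4) to obtain (3.3). Sufficiency is then immediate.

If $\kappa\ne0$ and $|n\bar x_n/s_n^*|$ stays away from zero along a subsequence, (3.3) shows that $\liminf|\hat\theta_n-\theta|>0$ a.s. along that subsequence. This excludes weak consistency. □

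*Remark 3.1* For $x_k=(\log k)^3$ we have $\bar x_n\sim(\log n)^3$ and $s_n\sim9n(\log n)^4$. Thus (3.2) fails, while Theorem 3.2 gives strong consistency. Note also that the nondegeneracy condition in Theorem 3.2 of Hu et al. (2017) is printed without the factor $\beta$. Formula (3.3) shows that the appropriate condition is $\kappa\ne0$.

## 4 Conclusions

Any strong law (1.1) that holds for independent random variables also holds for every ψ-mixing sequence with the same marginals. No condition on the weights, moments or mixing rate is involved. The underlying tail inequality (1.4) holds in every separable Banach space, with the optimal order of dependence on the lag $m$. The transfer fails under φ-mixing at every positive rate.

The converse holds when $\psi(1)\le\psi_0$, and for a general ψ-mixing sequence it takes the form (1.3). We have not determined the best value of $\psi_0$, nor whether the reverse inequality holds, with constants depending on $\psi(1)$, whenever $\psi(1)<1$.

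In the errors-in-variables model with identically distributed, centered ψ-mixing errors of finite positive variance and $\kappa\ne0$, we obtain, for every design,

$$\hat\theta_n\to\theta\ \text{a.s.}\iff n\bar x_n/s_n^*\to0.$$
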